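# The Optimal Trade-off between Compression and Local Computation in Constrained Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex Lipschitz federated optimization with a functional constraint, $n$ clients, $T$ rounds, at most $E$ local steps per round, and unbiased uplink compression with variance factor $q$. The guarantee of Upadhyay, Moon and Hashemi for this setting is $DG\sqrt{(4E+q/n)/T}$, where $D$ bounds the initial distance and $G$ is the Lipschitz constant. We determine the optimal rate, up to logarithmic factors, even when each client can afford only $\bar E\in[1,E]$ steps per round on average:

$$
DG\left(\frac1T+\frac1{\sqrt{ET}}+\frac1{\sqrt{n\bar ET}}+\min\Big\{\sqrt{\frac q{nT}},\frac q{\sqrt n\,T}\Big\}+\Big(\frac q{n\bar ET^2}\Big)^{1/3}\right).
$$

An accelerated soft-switching method attains this rate with high probability and without a constraint qualification. The last term couples compression to computation, and we prove that it is unavoidable. Under heavy compression, the fewest rounds and the least total computation cannot be achieved together: minimizing either one costs a factor $\sqrt n$ in the other.

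## 1. Introduction

Consider $n$ clients, each holding an objective $f_j$ and a constraint function $g_j$, that jointly solve

$$
\min_{w\in\mathbb R^d}\ f(w):=\frac1n\sum_{j=1}^nf_j(w)\quad\text{s.t.}\quad g(w):=\frac1n\sum_{j=1}^ng_j(w)\le0. \tag{1}
$$

Upadhyay, Moon and Hashemi [1] proposed the switching method FedSGM for (1). Their Theorems 1 and 2 bound both suboptimality and violation by

$$
DG\sqrt{\frac{4E+q/n}{T}}. \tag{2}
$$

This bound worsens with the number of local steps and is never below $DG/\sqrt T$. We ask what the best possible bound is. Three features of the problem shape the answer.

**(i) The constraint.** Neither the optimal value nor a bound on a Lagrange multiplier is known. A multiplier need not exist.

**(ii) The uplink.** Compression noise is proportional to the vector being sent. A client can reduce it by sending changes in its update direction, but only if that direction changes slowly.

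**(iii) Peak and total computation.** Latency limits the number $E$ of steps in one round, while energy limits the total number $\bar ET$. Randomizing the effort saves computation, but it makes the update directions erratic, which works against (ii).

**Limitations of existing approaches.** Safe-EF [2] and the successors of FedSGM [3, 4] cover biased compression, stochastic oracles or partial participation, with rates no faster than $T^{-1/2}$. Without functional constraints or compression, local steps give $O(1/\epsilon)$ rounds with $O(1/\epsilon^2)$ subgradients at every client [5, 6, 7], and this number of rounds is optimal [8].

Asi et al. [9] estimate gradients of Moreau envelopes cheaply by multilevel Monte Carlo. Their technique accounts for the computational saving in the uncompressed case, which we do not claim as a new idea. For smooth unconstrained problems with exact gradients, He, Huang and Yuan [10] nearly determine the round complexity under independent unbiased compression. None of these results determines how compression interacts with a budget on subgradient evaluations.

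**Contributions.**

- We give a method, FedMSS, that replaces (2) by the rate in the abstract, up to logarithmic factors, under the assumptions of [1]. In the computational model of [1], where $\bar E=E$, the extra factor is only a product of iterated logarithms at fixed confidence.
- We prove a matching lower bound for $n\ge2$ and all $q,E,\bar E,T$. It holds for zero-respecting methods under Rand-$K$, and for arbitrary randomized methods with finite-precision scalar messages under a worst-case compressor.
- Together these results give a tight trade-off. Accuracy $\epsilon$ with $T$ rounds and $W$ oracle calls in total requires $TW=\Omega\big(q(DG/\epsilon)^3\big)$.

## 2. Problem Setup and Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, $[z]_+=\max\{0,z\}$ and $\operatorname{avg}_j=\frac1n\sum_{j=1}^n$. Norms are Euclidean. The letters $C$ and $c$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors. Fix a solution $w^*$ of (1). A point $\bar w$ is an *$\epsilon$-solution* if $f(\bar w)-f(w^*)\le\epsilon$ and $g(\bar w)\le\epsilon$.

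**Assumption 1.** *All $f_j$ and $g_j$ are convex and $G$-Lipschitz on $\mathbb R^d$, and $\|w_0-w^*\|\le D$.*

**Assumption 2 (Unbiased compression).** *For every $w$, $\mathbb E\,\mathcal C_j(w)=w$ and $\mathbb E\|\mathcal C_j(w)-w\|^2\le q\|w\|^2$. Each use of a compressor draws independent randomness.*

As in [1], the constants $D,G,q$ are known. An *oracle call*, or local step, returns the value and a subgradient of $f_j$ or of $g_j$ at one point. A *round* begins with an uncompressed broadcast by the server. Each client then makes at most $E$ calls and sends one scalar and one compressed vector. The server produces the final output. A $T$-round method has *average load* $\bar E$ if no client makes more than $\bar ET$ calls in total.

## 3. FedMSS: Federated Multilevel Soft Switching

FedMSS (Algorithms 1 and 2, Appendix A) searches for a level $\ell$ and approximately minimizes $\max\{f-\ell,g\}$. In each iteration, every client takes a random number of local steps to estimate the values and gradients of the Moreau envelopes of $f_j$ and $g_j$. The server turns the values into a weight using the soft-switching rule of [1, 11],

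$$
\sigma_\beta(z)=\min\{1,[1+\beta z]_+\}.
$$

Each client mixes its two gradient estimates with this weight, subtracts a stored shift, and compresses the result. The server then takes an accelerated step.

**Motivation for the design.** Let $M=DG/\epsilon$. Soft switching between Moreau envelopes gives the gradient of a smooth convex surrogate, so $O(M)$ accelerated iterations suffice for one level. Shifts remove the compression noise caused by the slowly varying part of a client's direction. They cannot remove the noise caused by compressing its fresh sampling error. That noise can be reduced either by computing $r$ times as much or by repeating the transmission. About $q/r$ repetitions suffice, so $r$ indexes the trade-off.

The multilevel estimator follows [9, 12], and the local solver uses the duality in [13]. Shifts come from DIANA [14], and their combination with anchored momentum follows [15, 16, 10]. We also use smoothing [17], inexact oracles [18] and the level reformulation [19].

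For a failure probability $\delta\in(0,1/2)$, put $\Lambda_M=\lambda\log(\lambda/\delta)$, where $\lambda=\log\log(16M)$.

**Theorem 1 (FedMSS).** *Let Assumptions 1 and 2 hold, let $M=DG/\epsilon>1$, and let $r\ge1$. FedMSS returns an $\epsilon$-solution of (1) with probability at least $1-\delta$. The number of rounds is at most*

$$
C\Lambda_M\left(M+\frac{M^2}E+q\min\Big\{\frac M{\sqrt n},\frac{M^2}n\Big\}+\frac{qM}r\right), \tag{3}
$$

*and the number of oracle calls made by each client is at most*

$$
C\Lambda_M\left(M+\frac{rM^2\log^2(2M)}n\right)+CM\log\frac n\delta. \tag{4}
$$

To express this as a rate, define

$$
\mathcal R=\frac1T+\frac1{\sqrt{ET}}+\frac1{\sqrt{n\bar ET}}+\min\Big\{\sqrt{\frac q{nT}},\frac q{\sqrt n\,T}\Big\}+\Big(\frac q{n\bar ET^2}\Big)^{1/3}.
$$

**Corollary 2 (Rate).** *For all $T\ge1$ and $1\le\bar E\le E$, an $\epsilon$-solution can be found with probability at least $1-\delta$, using $T$ rounds and average load $\bar E$, where*

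$$
\epsilon=C\log^2(2nT/\delta)\,DG\,\mathcal R.
$$

*If $\bar E=E$, the factor $\log^2(2nT/\delta)$ can be replaced by $\Lambda_T$.*

For the lower bound take $w_0=0$. A method is *zero-respecting* if every vector that a party queries, sends or outputs is supported on coordinates that were nonzero in some subgradient or vector it has received. FedSGM and FedMSS both have this property.

A *sparsifier* draws a random set of coordinates, called its mask, that contains each coordinate with probability $p=1/(1+q)$. It multiplies these coordinates by $1+q$ and zeroes the others. Every sparsifier satisfies Assumption 2. Examples are Rand-$K$, with $q=d/K-1$, and the *erasure compressor*, whose mask is either empty or full.

**Theorem 3 (Lower bound).** *Let $n\ge2$, $q\ge0$, $T,E\ge1$ and $\bar E>0$. Consider either of the following settings.*

*(a) The method is zero-respecting, and the compressors are any sparsifiers.*

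*(b) The method is arbitrary, its uplink scalars belong to a fixed finite set, and the compressors are erasure compressors.*

*For all sufficiently large $d$, and every randomized $T$-round method making at most $n\bar ET$ calls in total, there is an instance satisfying Assumption 1 on which, with probability at least $1/3$,*

$$
\min\{f(\bar w)-f(w^*),\,g(\bar w)\}\ge c\,DG\min\{1,\mathcal R\}.
$$

Some restriction on the scalars is needed in (b), because an exact real number can encode an entire vector. All proofs are in Appendix A. The following cases show what the results say.

- **Comparison with FedSGM.** Every term of $\mathcal R$ is at most $\sqrt{(1+q/n)/T}$, which is the order of (2) at its best choice $E=1$, in units of $DG$. The improvement can be as large as $\sqrt T$, up to logarithms. Where (2) is already of order $DG\mathcal R$, for instance when $E=O(1)$ and $q=O(n)$, our bound is larger by its logarithmic factor.

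- **$\bar E=E$, i.e., no separate budget on total work.** Then $\mathcal R\asymp\frac1T+\frac1{\sqrt{ET}}+\min\{\sqrt{q/(nT)},\,q/(\sqrt nT)\}$. The same order is already reached at $\bar E=\max\{1,E/\sqrt n\}$. Indeed, the cube-root term is then at most both $(q/(\sqrt nT))^{1/3}(ET)^{-1/3}$ and $(q/(nT))^{1/3}T^{-1/3}$, which are weighted geometric means of the other terms.

- **$q=0$, i.e., no compression.** Take $r=1$, $M\ge n$ and $E\ge M$. Then $\tilde O(M)$ rounds and $\tilde O(M^2)$ total calls suffice, so both resources are nearly minimal at once.

- **$q\ge\sqrt n$, i.e., heavy compression.** Again let $M\ge n$ and $E\ge M$. For each $r\in[1,\sqrt n]$, FedMSS uses $T=\tilde O(qM/r)$ rounds and $W=\tilde O(rM^2)$ total calls. For $M$ above an absolute constant, Theorem 3 gives $TW=\Omega(qM^3)$, $W=\Omega(M^2)$ and $T=\Omega(qM/\sqrt n)$. Thus this curve is the entire Pareto frontier, up to logarithms.

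## 4. A Worked Example

We report no experiments. To illustrate the rates, let $n=E=T$ and $DG=1$, and omit logarithms.

| $q$ | $\bar E$ | Bound (2), best number of local steps | Optimal rate |
|---|---|---|---|
| $0$ | $1$ | $T^{-1/2}$ | $T^{-1}$ |
| $\sqrt T$ | $1$ | $T^{-1/2}$ | $T^{-5/6}$ |
| $\sqrt T$ | $\sqrt T$ | $T^{-1/2}$ | $T^{-1}$ |

In the first row, the small computation budget does not slow convergence. In the third, compression does not slow it. The second row imposes both restrictions, and together they force a polynomial loss.

## 5. Conclusion

We have determined, up to logarithms, how accuracy in constrained federated optimization depends on rounds, compression, peak computation and total computation. The saving in computation concerns total work, since latency is still governed by $E$. Unlike FedSGM, our method stores a shift at each client and rescales server iterates into a ball. The lower bound requires high dimension. The exact logarithmic factors and the effect of downlink compression are not settled here.

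## Appendix A. Algorithm and Proofs

Let $\mathcal X=\{w:\|w-w_0\|\le D\}$ and $\Psi_\ell=\max\{f-\ell,g\}$. For a current accuracy $\Delta\in(0,DG]$, set

$$
\mu=\frac\Delta{500},\quad \gamma=\frac\mu{G^2},\quad L=\frac2\gamma,\quad \beta=\frac1{4\mu},\quad \theta=\frac\mu{DG},\quad \eta=\frac1{4L\theta},\quad N=\Big\lceil\frac{64}\theta\Big\rceil,
$$

$$
J=\lceil\log_2(1/\theta)\rceil,\quad \omega=\tfrac18\min\{r,\max\{\sqrt n,n\theta\}\},\quad B=\max\{1,\lceil q/\omega\rceil\},\quad \kappa=\frac{94J(1+\omega)}{n\theta}.
$$

Set $\alpha=1/(4\sqrt n)$ if $\theta\le1/\sqrt n$, and $\alpha=0$ otherwise. Note that $\theta\le1/500$.

**Local steps.** Given $\phi\in\{f_j,g_j\}$ and a center $y$, start from $u_0=0$ and $c_0=0$. At step $k\ge0$, query $v_k=y-\gamma u_k$ to obtain $\phi(v_k)$ and $s_k\in\partial\phi(v_k)$. With $\tau_k=2/(k+2)$, put

$$
u_{k+1}=(1-\tau_k)u_k+\tau_ks_k,\qquad c_{k+1}=(1-\tau_k)c_k+\tau_k\big(\phi(v_k)-\langle s_k,v_k\rangle\big).
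$$

Define $l_k(w)=c_k+\langle u_k,w\rangle-\frac\gamma2\|u_k\|^2$ and $b_k=l_k(y)$.

**Multilevel estimates.** Draw independent coins $I_i\sim\mathrm{Bernoulli}(p_i)$ with $p_i=\min\{1,\kappa2^{-i}\}$, and put

$$
\hat u=u_1+\sum_{i=1}^J\frac{I_i}{p_i}\,(u_{2^i}-u_{2^{i-1}}).
$$

Define $\hat b$ from $(b_k)$ in the same way with a second set of coins. All coins are independent across functions, clients and iterations. The client draws them first and runs the local steps only as far as they require.

**Algorithm 1: Run$(x,\ell,\Delta)$.** Set $x_0=z_0=\tilde x_0=x$ and $h_{j,0}=0$. For $t=0,\dots,N-1$:

1. The server broadcasts $y_t=\theta z_t+\alpha\tilde x_t+(1-\theta-\alpha)x_t$.
2. During $\lceil2^{J+1}/E\rceil$ rounds, client $j$ computes $\hat u_j^f,\hat b_j^f,\hat u_j^g,\hat b_j^g$ at center $y_t$ and sends the scalar $\hat b_j^g-\hat b_j^f$.
3. The server broadcasts $\hat\sigma=\sigma_\beta(\hat\zeta)$, where $\hat\zeta=\ell+\operatorname{avg}_j(\hat b_j^g-\hat b_j^f)$.
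4. During $B$ rounds, client $j$ sends $B$ independent compressions of $(1-\hat\sigma)\hat u_j^f+\hat\sigma\hat u_j^g-h_{j,t}$. Let $m_j$ be their mean. The client sets $h_{j,t+1}=h_{j,t}+\alpha m_j$.
5. The server, which tracks $\operatorname{avg}_jh_{j,t}$, sets

$$
z_{t+1}=\Pi_{\mathcal X}\big(z_t-\eta\operatorname{avg}_j(h_{j,t}+m_j)\big),\quad x_{t+1}=y_t+\theta(z_{t+1}-z_t),\quad \tilde x_{t+1}=(1-\alpha)\tilde x_t+\alpha x_t.
$$

Return $\bar x=\frac1N\sum_{t<N}x_t$, and evaluate $f(\bar x)$ and $g(\bar x)$ in two further rounds.

**Algorithm 2: FedMSS$(\epsilon,\delta,r)$.** Put $i^*=\lceil\log_{4/3}M\rceil$ and $\nu=1+\lceil\log_2(1+\lceil\log_2(12M)\rceil)\rceil$. Start at $x=w_0$ and evaluate $f(x)$. For stages $i=0,\dots,i^*-1$:

1. Set $\Delta=(3/4)^iDG$, $\bar k=\lceil\log_2(12DG/\Delta)\rceil$, and $\ell_k=f(x)-\Delta+2^k\Delta/8$ for $0\le k\le\bar k$.
2. To *test* an index $k$, execute Run$(x,\ell_k,\Delta)$ independently $R_i=\lceil\log_2(2\nu/\delta)\rceil+i^*-i$ times. Accept $k$ if some output satisfies $\Psi_{\ell_k}(\bar x)\le5\Delta/8$, and store that output. Otherwise reject $k$.
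3. Test $\bar k$, and fail if it is rejected. Starting from $(k_-,k_+)=(-1,\bar k)$, repeatedly test the rounded midpoint. Move $k_+$ there on acceptance and $k_-$ there on rejection, until $k_+=k_-+1$.
4. Replace $x$ by the output stored for $k_+$.

Return $x$. The method also stops and fails if a client would exceed the budget (4). Each stage tests at most $\nu$ indices.

### A.1. Lemmas

For a convex $G$-Lipschitz function $\phi$, let $\phi^\gamma(w)=\min_v\{\phi(v)+\|v-w\|^2/(2\gamma)\}$. We use the standard properties of this Moreau envelope. It is convex, its gradient is $1/\gamma$-Lipschitz with norm at most $G$, the minimum is attained at $w-\gamma\nabla\phi^\gamma(w)$, and $\phi-\mu/2\le\phi^\gamma\le\phi$.

**Lemma 4 (Local models).** *For all $k\ge1$ and all $w$,*

$$
\phi^\gamma(w)-l_k(w)\ge\frac\gamma2\|\nabla\phi^\gamma(w)-u_k\|^2,\qquad 0\le\phi^\gamma(y)-b_k\le\frac{8\mu}{k+2}.
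$$

*In particular, $\|u_k-\nabla\phi^\gamma(y)\|\le4G/\sqrt k$.*

**Proof.** Since $\tau_0=1$, the function $c_k+\langle u_k,\cdot\rangle$ is a convex combination of supporting affine functions of $\phi$. Hence it lies below $\phi$, and $\|u_k\|\le G$. With $a=\nabla\phi^\gamma(w)$,

$$
\phi^\gamma(w)=\phi(w-\gamma a)+\frac\gamma2\|a\|^2\ge c_k+\langle u_k,w-\gamma a\rangle+\frac\gamma2\|a\|^2=l_k(w)+\frac\gamma2\|a-u_k\|^2.
$$

Expanding the recursions gives

$$
b_{k+1}=(1-\tau_k)b_k+\tau_k\Big(\phi(v_k)+\frac\gamma2\|u_k\|^2\Big)-\frac{\gamma\tau_k^2}2\|s_k-u_k\|^2.
$$

The expression in large parentheses is at least $\phi^\gamma(y)$. So $\varepsilon_k=\phi^\gamma(y)-b_k$ satisfies $\varepsilon_{k+1}\le(1-\tau_k)\varepsilon_k+2\mu\tau_k^2$. Thus $\varepsilon_1\le2\mu$, and inductively

$$
\varepsilon_{k+1}\le\frac{8\mu(k+1)}{(k+2)^2}\le\frac{8\mu}{k+3}.
$$

The last claim combines the two inequalities at $w=y$. ∎

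**Lemma 5 (Multilevel estimates).** *We have $\mathbb E\hat u=u_{2^J}$, $\mathbb E\hat b=b_{2^J}$, and*

$$
\mathbb E\|\hat u-u_{2^J}\|^2\le\frac{n\theta G^2}{1+\omega},\qquad \operatorname{Var}(\hat b)\le\frac{256\mu^2}\kappa.
$$

*In one iteration a client makes at most $2^{J+1}$ calls, and at most $2+4J\kappa$ in expectation.*

**Proof.** The means telescope. By Lemma 4,

$$
\|u_{2^i}-u_{2^{i-1}}\|^2\le(4+4\sqrt2)^2G^22^{-i}\le94G^22^{-i},\qquad |b_{2^i}-b_{2^{i-1}}|\le16\mu2^{-i}.
$$

Also $\operatorname{Var}(I_i/p_i)\le2^i/\kappa$. Summing over $i$ bounds the variances by $94JG^2/\kappa$ and $256\mu^2/\kappa$. For each of the two functions, the number of calls is at most $2^J$. It is also at most $1+\sum_i2^i(I_i+I_i')$, where $I_i'$ are the coins for $\hat b$, and this has mean at most $1+2J\kappa$. ∎

Define the surrogate

$$
H(w,\sigma)=(1-\sigma)\big(\operatorname{avg}_jf_j^\gamma(w)-\ell\big)+\sigma\operatorname{avg}_jg_j^\gamma(w)-2\mu(1-\sigma)^2,\qquad H(w)=\max_{\sigma\in[0,1]}H(w,\sigma).
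$$

It is convex and satisfies

$$
\Psi_\ell-\tfrac52\mu\le H\le\Psi_\ell. \tag{5}
$$

The maximizer is $\sigma(w)=\sigma_\beta(\zeta(w))$, where $\zeta=\ell+\operatorname{avg}_j(g_j^\gamma-f_j^\gamma)$. Hence $\nabla H=\operatorname{avg}_jU_j$, where

$$
U_j(w)=(1-\sigma(w))\nabla f_j^\gamma(w)+\sigma(w)\nabla g_j^\gamma(w).
$$

Each $U_j$ has norm at most $G$ and Lipschitz constant at most $1/\gamma+4G^2\beta=L$.

Fix an iteration with center $y$. Let $l_j^f,l_j^g$ be the models that $2^J$ local steps would produce, and let $u_j^f,u_j^g$ be their slopes. For the analysis only, define

$$
\mathcal L(w)=(1-\hat\sigma)\big(\operatorname{avg}_jl_j^f(w)-\ell\big)+\hat\sigma\operatorname{avg}_jl_j^g(w)-2\mu(1-\hat\sigma)^2,\qquad \tilde U_j=(1-\hat\sigma)u_j^f+\hat\sigma u_j^g.
$$

The function $\mathcal L$ is affine with gradient $\operatorname{avg}_j\tilde U_j$.

**Lemma 6 (Soft switching with estimated values).** *Let $e=H(y)-\mathcal L(y)$. Conditionally on $y$, $\mathbb Ee\le9\mu\theta$. Moreover, for every $w$,*

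$$
\frac1{2L}\operatorname{avg}_j\|U_j(w)-\tilde U_j\|^2\le H(w)-\mathcal L(w)\le2e+L\|w-y\|^2. \tag{6}
$$

**Proof.** Write $U_j(w)-\tilde U_j=a_j+a_j'$, where

$$
a_j=(\sigma(w)-\hat\sigma)\big(\nabla g_j^\gamma(w)-\nabla f_j^\gamma(w)\big),
$$

$$
a_j'=(1-\hat\sigma)\big(\nabla f_j^\gamma(w)-u_j^f\big)+\hat\sigma\big(\nabla g_j^\gamma(w)-u_j^g\big).
$$

Strong concavity in $\sigma$ gives $H(w)-H(w,\hat\sigma)\ge2\mu(\sigma(w)-\hat\sigma)^2\ge\frac\gamma2\|a_j\|^2$ for every $j$. Lemma 4 and Jensen's inequality give $H(w,\hat\sigma)-\mathcal L(w)\ge\frac\gamma2\operatorname{avg}_j\|a_j'\|^2$. Adding these and using $\|a_j+a_j'\|^2\le2\|a_j\|^2+2\|a_j'\|^2$ proves the left inequality.

The function $H-\mathcal L$ is therefore nonnegative and $L$-smooth on $\mathbb R^d$. Its gradient at $y$ has norm at most $\sqrt{2Le}$. Thus

$$
H(w)-\mathcal L(w)\le e+\sqrt{2Le}\,\|w-y\|+\frac L2\|w-y\|^2\le2e+L\|w-y\|^2.
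$$

To bound $e$, let $\psi(z)=\max_{\sigma\in[0,1]}\{\sigma z-2\mu(1-\sigma)^2\}$. Its derivative $\sigma_\beta$ is $\beta$-Lipschitz. With $\zeta=\zeta(y)$,

$$
H(y)-H(y,\hat\sigma)=\psi(\zeta)-\psi(\hat\zeta)-\psi'(\hat\zeta)(\zeta-\hat\zeta)\le\frac{(\zeta-\hat\zeta)^2}{8\mu}.
$$

By Lemmas 4 and 5, $\hat\zeta$ has bias at most $8\mu\theta$ and variance at most $512\mu^2/(n\kappa)\le6\mu^2\theta$. Lemma 4 also gives $H(y,\hat\sigma)-\mathcal L(y)\le8\mu\theta$. Hence $\mathbb Ee\le8\mu\theta^2+\frac34\mu\theta+8\mu\theta\le9\mu\theta$. ∎

**Lemma 7 (One run).** *Suppose $x\in\mathcal X$, $\Psi_\ell(x)\le\Delta$ and $\min_{\mathcal X}\Psi_\ell\le\Delta/2$. Then Run$(x,\ell,\Delta)$ returns $\bar x\in\mathcal X$, and $\Psi_\ell(\bar x)\le5\Delta/8$ with probability at least $1/2$.*

**Proof.** All server iterates lie in $\mathcal X$, because

$$
x_{t+1}=\theta z_{t+1}+\alpha\tilde x_t+(1-\theta-\alpha)x_t.
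$$

Let $x^*$ minimize $H$ on $\mathcal X$, with value $H^*$. Starting from $\tilde H_0=H(x_0)$ and $V_{j,0}=U_j(x_0)$, define

$$
\tilde H_{t+1}=(1-\alpha)\tilde H_t+\alpha H(x_t),\qquad V_{j,t+1}=(1-\alpha)V_{j,t}+\alpha U_j(x_t).
$$

Fix $t$. Let $\mathbb E'$ denote expectation conditional on the past and on the value coins of iteration $t$. Put

$$
P=\operatorname{avg}_j\|U_j(x_t)-\tilde U_j\|^2,\quad Q=\operatorname{avg}_j\|V_{j,t}-\tilde U_j\|^2,\quad S_t=\operatorname{avg}_j\|h_{j,t}-V_{j,t}\|^2.
$$

The triple $(\tilde x_t,\tilde H_t,V_{j,t})$ is a convex combination of the triples $(x_{t'},H(x_{t'}),U_j(x_{t'}))$ with $t'\le t$, with weights independent of $j$. So (6) and Jensen's inequality give

$$
\mathcal L(x_t)\le H(x_t)-\frac P{2L},\qquad \mathcal L(\tilde x_t)\le\tilde H_t-\frac Q{2L},\qquad \mathcal L(x^*)\le H^*. \tag{7}
$$

*Noise and shifts.* Under $\mathbb E'$, the vectors $\chi_j=h_{j,t}+m_j-\tilde U_j$ are independent and centered. The mean of $B$ compressions has variance factor $q/B\le\omega$. Therefore Lemma 5 gives

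$$
Z:=\operatorname{avg}_j\mathbb E'\|\chi_j\|^2\le\omega\operatorname{avg}_j\|\tilde U_j-h_{j,t}\|^2+n\theta G^2\le2\omega(Q+S_t)+n\theta G^2. \tag{8}
$$

Since $h_{j,t+1}-V_{j,t+1}=(1-\alpha)(h_{j,t}-V_{j,t})+\alpha(\tilde U_j-U_j(x_t))+\alpha\chi_j$, we also have

$$
\mathbb E'S_{t+1}\le(1-\alpha)S_t+\alpha P+\alpha^2Z. \tag{9}
$$

*Server step.* Write $\bar\chi=\operatorname{avg}_j\chi_j$, $v=z_{t+1}-z_t$ and $D_t=\|z_t-x^*\|^2$. The projection inequality gives

$$
\theta\langle\nabla\mathcal L+\bar\chi,z_{t+1}-x^*\rangle\le2L\theta^2\big(D_t-D_{t+1}-\|v\|^2\big).
$$

Young's inequality gives $-\theta\langle\bar\chi,v\rangle\le\|\bar\chi\|^2/(4L)+L\theta^2\|v\|^2$. By (6),

$$
H(x_{t+1})\le\theta\mathcal L(z_{t+1})+\alpha\mathcal L(\tilde x_t)+(1-\theta-\alpha)\mathcal L(x_t)+2e+L\theta^2\|v\|^2.
$$

When these three inequalities are combined, the $\|v\|^2$ terms cancel. Using (7), $\mathbb E'\bar\chi=0$ and $\mathbb E'\|\bar\chi\|^2=Z/n$, we obtain

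$$
\begin{aligned}
\mathbb E'\big[H(x_{t+1})+2L\theta^2D_{t+1}\big]\le{}&\theta H^*+\alpha\tilde H_t+(1-\theta-\alpha)H(x_t)+2L\theta^2D_t+2e\\
&+\frac1{2L}\Big(\frac Z{2n}-\alpha Q-(1-\theta-\alpha)P\Big).
\end{aligned} \tag{10}
$$

*Potential.* Let

$$
\Phi_t=H(x_t)+\tilde H_t-2H^*+2L\theta^2D_t+\frac{S_t}{2L}\ge0.
$$

We have $\theta+2\alpha\le1$ and $\alpha^2+\frac1{2n}\le\frac1n$. Hence (8)–(10) imply

$$
\mathbb E'\Phi_{t+1}\le\Phi_t-\theta(H(x_t)-H^*)+2e+\frac1{2L}\Big[\Big(\frac{2\omega}n-\alpha\Big)(Q+S_t)+\theta G^2\Big].
$$

If $\theta\le1/\sqrt n$, then $2\omega/n\le\alpha$. Otherwise $\alpha=0$, $h_{j,t}=0$, $Q+S_t\le5G^2$ and $2\omega/n\le\theta/4$. In both cases the last term is at most $\frac\gamma4\cdot\frac94\theta G^2\le\mu\theta$. By Lemma 6,

$$
\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\theta\,\mathbb E[H(x_t)-H^*]+19\mu\theta.
$$

Since $D_0\le4D^2$ and $S_0\le G^2$, we have $\Phi_0\le2(H(x)-H^*)+17\mu$. Summing over $t$, and using convexity and $N\theta\ge64$, gives

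$$
\mathbb E[H(\bar x)-H^*]\le\frac{H(x)-H^*}{32}+20\mu.
$$

By Markov's inequality, $H(\bar x)\le\frac{15}{16}H^*+\frac1{16}H(x)+40\mu$ with probability at least $1/2$. On this event, (5) gives $\Psi_\ell(\bar x)\le\frac{17}{32}\Delta+42.5\mu\le\frac58\Delta$. ∎

### A.2. Main Theorem: Upper Bound

#### A.2.1. Proof of Theorem 1

*Correctness.* We show that each stage turns a $\Delta$-solution $x\in\mathcal X$ into a $3\Delta/4$-solution in $\mathcal X$. The initial point $w_0$ is a $DG$-solution by Lipschitz continuity.

Let $a=f(w^*)-f(x)+\Delta\in[0,3DG]$. Call $k$ *good* if $2^k\Delta/8\ge a/2$. In particular, $\bar k$ is good. Every $k$ satisfies $\Psi_{\ell_k}(x)\le\Delta$. For good $k$, convexity also gives $\Psi_{\ell_k}((x+w^*)/2)\le\Delta/2$. By Lemma 7, a tested good index is rejected with probability at most $2^{-R_i}$.

Suppose no good index is rejected. If $k_+=0$, then $\ell_{k_+}\le f(w^*)+\Delta/8$. If $k_+>0$, then $k_+-1$ is not good, so $2^{k_+}\Delta/8<a$ and $\ell_{k_+}<f(w^*)$. In either case the stored point satisfies $f\le f(w^*)+3\Delta/4$ and $g\le5\Delta/8$.

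The probability that this argument fails at some stage is at most $\sum_i\nu2^{-R_i}\le\delta/2$. Otherwise the final point has accuracy $(3/4)^{i^*}DG\le\epsilon$.

*Rounds.* At stage $i$ we have $1/\theta=500M_i$, where $M_i=(4/3)^i\le(3/4)^{i^*-1-i}M$. A run takes $N(\lceil2^{J+1}/E\rceil+B)+2$ rounds, and

$$
2^J<\frac2\theta,\qquad B\le1+\frac{8q}r+8q\min\Big\{\frac1{\sqrt n},\frac1{n\theta}\Big\}.
$$

So a run costs at most $C(3/4)^{i^*-i}$ times the expression in parentheses in (3). Stage $i$ has at most $\nu R_i$ runs, and $\sum_i\nu R_i(3/4)^{i^*-i}\le C\Lambda_M$. This proves (3).

*Calls.* Draw in advance the coins for all $\nu R_i$ possible runs of every stage. A client's number of calls is then bounded by a sum $Y$ of independent variables taking values in $[0,Y_0]$, with $Y_0\le CM$. Lemma 5 and the same geometric sum give

$$
\mathbb EY\le C\Lambda_M\Big(M+\frac{rM^2\log^2(2M)}n\Big).
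$$

Since $\exp(z)\le1+2z$ on $[0,1]$, we have $\mathbb E\exp(Y/Y_0)\le\exp(2\mathbb EY/Y_0)$. Thus $Y>2\mathbb EY+Y_0\log(2n/\delta)$ with probability at most $\delta/(2n)$. By a union bound over clients, the budget (4) stops the method with probability at most $\delta/2$. ∎

#### A.2.2. Proof of Corollary 2

For a factor $\Gamma\ge1$, choose $M=1/(\Gamma\mathcal R)$ and $r=n\bar ET\mathcal R^2\ge1$. If $M\le1$, return $w_0$. Otherwise, the definition of $\mathcal R$ shows that each of the four terms in parentheses in (3) is at most $T/\Gamma$. For the last term this reads

$$
\frac{qM}r=\frac q{\Gamma n\bar ET\mathcal R^3}\le\frac T\Gamma.
$$

So the method takes at most $C\Lambda_TT/\Gamma$ rounds. Since $rM^2/n=\bar ET/\Gamma^2$ and $\bar E\ge1$, each client makes at most

$$
C\bar ET\left(\frac{\Lambda_T+\log(n/\delta)}\Gamma+\frac{\Lambda_T\log^2(2T)}{\Gamma^2}\right)
$$

calls. As $\Lambda_T\le C\log^2(2T/\delta)$, both budgets are met when $\Gamma$ is a large multiple of $\log^2(2nT/\delta)$. If $\bar E=E$, the call budget holds automatically, and a large multiple of $\Lambda_T$ suffices. ∎

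### A.3. Main Theorem: Lower Bound

We use alternating chains [8, 21], the max-of-coordinates function [20], sparsifiers as a source of delay [22, 10], and random rotations [21]. The additional ingredient is a chain in which every link must be preceded by a long local computation, while the Lipschitz constant stays bounded.

#### A.3.1. The instance

Fix integers $k,s\ge1$ and $1\le h\le n/2$. Put

$$
P=\Big\lfloor\frac n{2h}\Big\rfloor\ge\frac n{4h},\qquad \rho=\frac D{\sqrt{2ksP}},\qquad \tau=\frac\rho{4ks},\qquad \tau'=\frac\tau{k+2}.
$$

A *chain* has coordinates $x_{i,a}$, with block $i\in[k]$ and position $a\in[s]$. Coordinate $(i,s)$ is the *key* of block $i$. Write $\xi_{i,a}=x_{i,a}$ for $a<s$, $\xi_i=\xi_{i,s}=x_{i,s}/\sqrt s$, and $\xi_0=\rho$. With congruences taken modulo 2, define

$$
\pi_{i,a}(x)=\sum_{1\le l<i,\ l\equiv i}(\xi_{l-1}-\xi_l)+\xi_{i-1}-\xi_{i,a}-\tau\big((i-1)s+a\big),\qquad \pi_{0,s}=0,
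$$

$$
\phi^b(x)=\max\big(\{0\}\cup\{\pi_{i,a}(x):i\in[k],\ i\equiv b,\ a\in[s]\}\big),\qquad b\in\{0,1\}.
$$

The piece $\pi_{i,a}$ involves only coordinate $(i,a)$ and the keys of earlier blocks. Hence $\phi^b$ is $\sqrt{1+k/s}$-Lipschitz. Both functions vanish at the point where all $\xi_{i,a}=\rho$, whose squared norm is at most $2ks\rho^2=D^2/P$. Telescoping gives

$$
\phi^0(x)+\phi^1(x)\ge\pi_{k,s}(x)+\pi_{k-1,s}(x)\ge\frac\rho2-\xi_k\ge\frac\rho4\qquad\text{if }|x_{k,s}|\le\tau'. \tag{11}
$$

Take $P$ chains on disjoint coordinates, $m=Pks$ coordinates in all. Let $V\in\mathbb R^{d\times m}$ have orthonormal columns, and write $x=V^\top w$. For each chain and each parity $b$, assign $h$ clients the functions

$$
f_j(w)=g_j(w)=\max\Big\{\frac{G\,\phi^b(x)}{2\sqrt{1+k/s}},\ G(\|w\|-D)\Big\},
$$

where $\phi^b$ acts on that chain. The remaining clients receive $G[\|w\|-D]_+$. The oracle returns the gradient of a maximizing piece, breaking ties in a fixed order.

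All these functions are nonnegative and have a common zero $w^*$ with $\|w^*\|\le D$, so Assumption 1 holds. If $\|w\|>3D$, the norm piece strictly dominates, because the other pieces are at most $\frac G2(\|w\|+D)$.

#### A.3.2. Tracking progress

To any execution we attach a *public* set of coordinates $A_0$ and *known* sets $A_j\supseteq A_0$, all initially empty. Each chain has a current block $I$, initially 1. The *owners* of this block are the $h$ clients assigned to that chain with parity $I$. The sets evolve by two rules.

1. A call by an owner adds to $A_j$ the first coordinate of the current block missing from $A_j$, if there is one. We say that $j$ *finds* this coordinate. Other calls add nothing.
2. At the end of a round, every coordinate of $A_j$ in client $j$'s mask becomes public. For the erasure compressor, this means all of $A_j$ or none of it. If the current key becomes public, its whole block is declared public and $I$ increases by one.

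A chain is *finished* when $I=k+1$. Earlier blocks are always public, later blocks are unknown to everyone, and only owners can know the current key.

**Lemma 8 (What a call reveals).** *Suppose client $j$ queries a point at which every coordinate of $x$ outside $A_j$ has magnitude at most $\tau'$. Then every maximizing piece of its function $\phi^b$ involves only coordinates that belong to $A_j$ after the call.*

**Proof.** There is nothing to prove for a finished chain. Otherwise, a piece involving a coordinate that remains unknown is of one of three kinds.

- The client is an owner and the piece is $\pi_{I,a}$, with $(I,a)$ still unknown. Compare it with $\pi_{I,a_0}$, where $a_0<a$ is the position just found.
- The client is an owner and the piece is $\pi_{i,a}$ with $i\ge I+2$. Compare it with $\pi_{I,s}$.
- The client is not an owner and the piece is $\pi_{i,a}$ with $i\ge I+1$. Compare it with $\pi_{I-1,s}$.

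Apart from their offsets, the two pieces differ by a signed sum of at most $\max\{2,k\}$ terms. Each term comes from a coordinate unknown before the call, and so has magnitude at most $\tau'$. The sum is therefore smaller than $\tau$, while the offsets favor the earlier piece by at least $\tau$. ∎

**Lemma 9 (Slow progress).** *Let $W=n\bar ET$. There is a choice of $(h,k,s)$, depending only on $n,q,E,\bar E,T$, such that*

$$
\frac1{\sqrt{Pk(k+s)}}\ge c\min\{1,\mathcal R\},
$$

*and such that, for every method with $T$ rounds and at most $W$ calls, at least half of the chains remain unfinished with probability at least $1/2$.*

**Proof.** It suffices to treat each term of $\mathcal R$, capped at 1, and then choose the largest. Except in Case 3, take $h=\lfloor n/2\rfloor$, so that $P=1$.

*Case 1: the term $1/T$.* Take $k=T+1$ and $s=1$. The current block advances at most once per round, so the chain cannot finish.

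*Case 2: the terms $1/\sqrt{ET}$ and $1/\sqrt W$.* Take $k=1$ and $s=\lfloor\min\{ET,W\}\rfloor+1$. The largest position known to anyone grows by at most one per call and by at most $E$ per round. So the key is never found.

*Case 3: the minimum term.* Take

$$
s=1,\qquad h=\max\big\{1,\min\{\lfloor1/(4pT)\rfloor,\lfloor n/2\rfloor\}\big\},\qquad k=\lceil4hpT\rceil.
$$

In each round a given chain advances with conditional probability at most $hp$. It therefore finishes with probability at most $hpT/k\le1/4$. By Markov's inequality, more than half of the chains finish with probability at most $1/2$.

If $4pT>1$, then $h=1$ and $k\le8pT$, so $(Pk(k+1))^{-1/2}\ge cq/(\sqrt nT)$. If $4pT\le1$, then $k=1$ and $P\le\max\{1,4npT\}$, so $(Pk(k+1))^{-1/2}\ge c\min\{1,\sqrt{q/(nT)}\}$.

*Case 4: the term $(q/(WT))^{1/3}$.* Take $k=s=\lceil(128pWT)^{1/3}\rceil$, so that $1/k\ge c\min\{1,(q/(WT))^{1/3}\}$.

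Let *phase $i$* consist of the rounds in which block $i$ is current. Call a phase *cheap* if it ends using at most $4T/k$ rounds and at most $4W/k$ calls. If the chain finishes, at least $k/2$ phases are cheap.

Fix $i$. Call a round of phase $i$ *early* if both limits still hold after counting that round and its calls. This is determined before the round's masks are drawn. Let $F_j$ be the set of coordinates of block $i$ found so far by client $j$, and let $\mathcal M_j$ be its mask in this round. Give the round the score

$$
\sum_j\Big(|F_j\cap\mathcal M_j|+|F_j|\,\mathbb 1\{(i,s)\in\mathcal M_j\}\Big).
$$

In an early round $\sum_j|F_j|\le4W/k$, so the conditional expected score is at most $8pW/k$. There are at most $4T/k$ early rounds. Their total score therefore has expectation at most $32pWT/k^2$.

Suppose the phase ends because client $j$ makes the key public. This client found the key, so it knows all $s$ coordinates of the block. It found $|F_j|$ of them, and the second part of the last round's score counts these. Each of the other $s-|F_j|$ coordinates first became public through a client that had found it, and was counted then. So the total score of the phase is at least $s=k$.

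All rounds of a cheap phase are early. By Markov's inequality, phase $i$ is cheap with probability at most $32pWT/k^3\le1/4$. A second application shows that at least $k/2$ phases are cheap with probability at most $1/2$. ∎

#### A.3.3. Proof of Theorem 3

Use the parameters of Lemma 9. Suppose at least half of the chains are unfinished. Suppose also that either $\|\bar w\|>3D$, or all nonpublic coordinates of $V^\top\bar w$ have magnitude at most $\tau'$. In the first case $f(\bar w)=g(\bar w)>2DG$. In the second, (11) gives

$$
f(\bar w)=g(\bar w)\ge\frac{hP}{2n}\cdot\frac G{2\sqrt{1+k/s}}\cdot\frac\rho4\ge\frac{DG}{64\sqrt{2Pk(k+s)}}\ge c\,DG\min\{1,\mathcal R\}.
$$

Since $f(w^*)=0$, it remains to establish the condition on $\bar w$.

*(a) Zero-respecting methods.* Let the columns of $V$ be the first $m$ coordinate vectors. The gradient of the norm piece is a multiple of the query. By Lemma 8 and induction, client $j$'s vectors are supported on $A_j$ and the server's vectors on $A_0$. Thus the condition on $\bar w$ always holds, and the bound holds with probability at least $1/2$.

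*(b) Arbitrary methods.* Draw $V$ uniformly among matrices with orthonormal columns. Fix the method's random choices, all erasure outcomes, and a table prescribing the $nT$ uplink scalars. Define an *ideal execution* by making two changes. The server receives the scalars from the table. The oracle discards every piece $\pi_{i,a}$ that involves a coordinate outside the caller's updated set $A_j$.

In this execution, a client's state depends on $V$ only through its own earlier answers and through the states of clients at times when their messages survived. By Rule 2, the known sets at those times are contained in its present set $A_j$. So every answer that influenced its state uses only columns indexed by $A_j$. By induction over time, changing the other columns changes neither this state nor $A_j$.

Consequently, fix a possible call, identified by its client, round and position within the round, and fix a set $A$. The event that this call occurs with $A_j=A$ just before it is determined by the columns in $A$. So is the query $w$ on that event. The same statements hold for the output, with $A_0$ in place of $A_j$.

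Given those columns, any other column $v$ is uniform on a sphere in a subspace of dimension at least $d-m$. If $\|w\|\le3D$, Chebyshev's inequality gives

$$
\Pr\big(|\langle v,w\rangle|>\tau'\big)\le\frac{9D^2}{\tau'^2(d-m)}.
$$

The numbers of tables, possible calls, sets $A$ and columns are finite and independent of $d$. Take a union bound over all of them. For large $d$, with probability at least $5/6$, the following holds simultaneously for every table: each ideal query or output of norm at most $3D$ has all its unknown coordinates bounded by $\tau'$.

On this event, ideal and true answers agree. For queries of norm at most $3D$ this follows from Lemma 8, and for larger queries the norm piece dominates. Now choose the table produced by the true execution. By induction the two executions coincide, so the condition on $\bar w$ holds.

Lemma 9 applies to the true execution for every fixed $V$. Hence the error bound holds with probability at least $1/2-1/6=1/3$ over $V$ and all other randomness. By averaging, some fixed $V$ achieves this probability. ∎
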